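# A Short Proof of Consistency for Marginal Maximum Entropy Partitioning with a Suitably Growing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chau asserted that recursive partitioning by the marginal maximum entropy criterion gives density estimates whose bias and variance vanish. With a constant stopping threshold, the assertion is false. This paper gives a short proof of a corrected statement. For a bounded density on a box in $\mathbb R^d$, the estimate from $N$ observations converges in mean square wherever the density is continuous and positive, provided that the threshold is $o(N)$ and grows faster than $1+(d-1)\ln\ln N$. Partition sizes may depend on the data in any way, subject to Chau's upper bound. Counterexamples show that neither positivity nor the threshold conditions can be relaxed in a theorem covering all such rules. The only probability estimate used in the proof is the binomial Chernoff bound.

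**Index Terms**—Marginal maximum entropy, recursive partitioning, density estimation, Bayes risk consistency.

## 1 INTRODUCTION

Marginal maximum entropy (MME) partitioning cuts every axis of a box into intervals of roughly equal frequency, and repeats this in each resulting box that holds at least $\xi$ observations. Chau [1] asserted that the resulting histogram is asymptotically unbiased with vanishing variance, and deduced that it yields a Bayes risk consistent classifier.

Related results are known for statistically equivalent blocks [2], recursive classification rules [3], and general data-dependent histograms in $L_1$ [4]. When one axis is cut at a time, cell probabilities have beta distributions [5], [6]; MME instead cuts all axes at once, which leaves the cell counts random. The closest strategy to the present one is that of Bettinger, Portier, and Saumard [7] for regression. They control the cell containing the test point by Vapnik–Chervonenkis bounds, for cell counts of order at least $\ln N$. The idea that balanced splits force cells to shrink appears there and in [8].

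The statement in [1] needs correction. That paper treats $\xi$ as constant. Its equations (6) and (12) then make $N$ times the cell volume constant, although its variance argument needs this product to diverge. It also treats equal-frequency intervals as equally long, and the count in a data-dependent box as binomial. I know of no earlier complete proof for this algorithm.

This paper proves the conclusions of [1] for bounded densities, at points of continuity and positivity, under the threshold condition (4) below. The proof consists of one union bound and one deterministic calculation. It needs no Vapnik–Chervonenkis theory, no enumeration of partitions, no distribution theory for random cells, and no separate treatment of bias and variance.

Section 2 defines the algorithm, and Section 3 contains the whole proof. Section 4 treats classification and shows that the added hypotheses are needed.

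## 2 THE MME CRITERION AND THE PARTITIONING ALGORITHM

As in [1], the sample space is a hyperrectangle of finite volume. Rescale it to $\Omega=[0,1]^d$.

**Definition 1 (Box).** *A box is a product of $d$ subintervals of $[0,1]$ of positive length. Each endpoint may be included or excluded.*

Draw $N$ independent observations from a density $f$ on $\Omega$. For a Borel set $B$, let $V(B)$ be its volume, let $n(B)$ be the number of observations in it, and put $m(B)=N\int_B f$. Fix a threshold $\xi=\xi_N\ge4$.

Entropy is largest when frequencies are equal. The MME criterion therefore asks for approximately equal frequencies along each axis, and we allow a wide tolerance.

**Definition 2 (MME Split).** *Let $S$ be a box with $n(S)\ge\xi$. An MME split chooses an integer $Q$ with*

$$2\le Q\le 2\,(n(S)/\xi)^{1/d} \tag{1}$$

*and divides each side of $S$ into $Q$ intervals, producing $Q^d$ children. A slab is the part of $S$ in which one coordinate is restricted to one of its intervals. Every slab $T$ must satisfy*

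$$\frac1{2Q}\le\frac{n(T)}{n(S)}\le\frac3{2Q}. \tag{2}$$

Condition (1) is the bound used in [1], relaxed by a factor of two so that $Q=2$ is always available. It gives $n(S)/Q\ge\xi/2\ge2$. Hence cuts at the empirical quantiles satisfy (2) almost surely, and every slab holds at least $\xi/4$ observations.

An *MME rule* starts from $\Omega$ and applies MME splits until every box holds fewer than $\xi$ observations. It terminates because a child receives at most three quarters of its parent's observations. The sizes $Q$ and the cuts may be any measurable functions of the whole sample that obey (1) and (2). If $R$ is the final box containing $x$, the estimate is

$$\hat f(x)=\frac{n(R)}{NV(R)}. \tag{3}$$

## 3 ASYMPTOTIC CONSISTENCY

Throughout this section, $f\le M$, and $x\in\Omega$ is a point at which $f$ is continuous and positive. With $L_N=1+(d-1)\ln\ln N$, the threshold satisfies

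$$\xi/L_N\to\infty,\qquad \xi/N\to0. \tag{4}$$

The argument has three stages. Counts are compared with their means over all boxes containing $x$ (Proposition 1). This comparison controls the size of the final box (Proposition 2). Mean square convergence follows (Theorem 1).

Choose $\delta\in(0,1]$ so that $f\ge f(x)/2$ within sup-norm distance $\delta$ of $x$. A box $B\ni x$ contains its scaled copy $x+\delta(B-x)$, which lies in that neighborhood. Thus, with $a=\delta^df(x)/2$,

$$aNV(B)\le m(B)\le MNV(B)\qquad\text{for every box }B\ni x. \tag{5}$$

The upper bound holds for every Borel set. Put $\kappa=M/a$ and $k=\sqrt{\xi L_N}$, so that $k/L_N\to\infty$ and $k/\xi\to0$. We take $N$ large enough that $1\le k\le\xi/4$ and $\xi\le N$.

**Definition 3 (Distortion).** *The distortion $W$ is the least number in $[1,\infty]$ such that every box $B\ni x$ satisfies*

$$m(B)\le W\max\{n(B),k\},\qquad n(B)\le Wm(B)\ \text{ if } n(B)\ge k. \tag{6}$$

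Boxes with rational endpoints give the same value, so $W$ is measurable. It does not depend on the partitioning rule. The next result is a ratio limit theorem of a familiar kind [9], [10], and the standard device of bracketing proves it directly.

**Proposition 1 (Vanishing Distortion).** *As $N\to\infty$, $W\to1$ in probability, and $\limsup E[W^p]<\infty$ for every $p>0$.*

**Proof.** Fix $\theta>1$. Constants may depend on $\theta,a,M,d$. Say that a box $B\ni x$ has type $j\in\{0,1,\dots\}^d$ if its $i$th side has length in $(2^{-j_i-1},2^{-j_i}]$ for each $i$. Round the endpoints of that side inward and outward to multiples of $2^{-j_i}/D$. This gives an open box $B^-\subset B$ and a closed box $B^+\supset B$. Each side changes by a fraction at most $4/D$, so by (5) a large fixed integer $D$ ensures

$$m(B^-)\ge m(B)/\theta,\qquad m(B^+)\le\theta m(B).$$

Let $\mathcal G$ be the nonrandom family of all these rounded boxes. Since $x\in B$, each type contributes at most $(2D+3)^{2d}$ of them. Their means are within constant factors of $N2^{-r}$, where $r=\sum_i j_i$. For any constant $\gamma>0$ we have $ye^{-\gamma y}=O(\min\{y,1/y\})$, and therefore

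$$\sum_{G\in\mathcal G}m(G)e^{-\gamma m(G)}\le C\sum_{r\ge0}(r+1)^{d-1}2^{-|r-\log_2N|}\le C'(\ln N)^{d-1}. \tag{7}$$

Let $s\ge\theta$. If $W>\theta s$, some box violates (6) with $\theta s$ in place of $W$. Rounding it gives $G\in\mathcal G$ whose count $n$ and mean $m$ satisfy

$$\text{(i)}\ \ m\ge s\max\{n,k\}\qquad\text{or}\qquad\text{(ii)}\ \ n\ge u:=\max\{k,sm\}.$$

For fixed $G$, the count is binomial. Chernoff's bounds [11] give a constant $c=c(\theta)>0$ with

$$P(n\le m/\theta)\le e^{-cm},\qquad P(n\ge u)\le e^{u-m}(m/u)^u\le(m/u)^{cu}\quad(u\ge\theta m).$$

Event (i) requires $m\ge sk\ge1$, so its probability is at most $e^{-cm}\le m\,s^{-ck/2}e^{-cm/2}$. Once $ck\ge2$, event (ii) has probability at most

$$m\,s^{-(cu-1)}\le m\,s^{-cu/2}\le m\,s^{-ck/4}\theta^{-cm/4}.$$

Sum over $\mathcal G$ by (7), and use $k/L_N\to\infty$. For all large $N$, simultaneously for all $s\ge\theta$,

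$$P(W>\theta s)\le C''(\ln N)^{d-1}s^{-ck/4}\le s^{-ck/8}.$$

Taking $s=\theta$ proves the first claim, since $\theta>1$ was arbitrary. Integrating the tail proves the second. $\square$

The next stage is deterministic. Each split shrinks all sides by comparable powers of $Q$, so a final box of small volume also has small diameter.

**Proposition 2 (Size of the Final Box).** *There are constants $C,\eta>0$, depending only on $a,M,d$, such that under every MME rule the final box $R\ni x$ has the following properties.*

1. *$NV(R)\ge\xi/(CW^{2d+1})$.*
2. *If $W\le1.1$, every side of $R$ is at most $C(\xi/N)^\eta$.*

**Proof.** Consider a split of a box $S\ni x$, and let $T$ be the slab containing $x$ along one axis. In passing to the child containing $x$, that side is multiplied by $\rho=V(T)/V(S)$. Both $S$ and $T$ hold at least $k$ observations, so (2) and (6) give

$$\frac1{2W^2Q}\le\frac{m(T)}{m(S)}\le\frac{3W^2}{2Q}.$$

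Apply (5) to $S$ and $T$, and its upper bound to $S\setminus T$. Since $Q\ge2$,

$$\frac1{2\kappa W^2Q}\le\rho\le\frac{3\kappa W^2}{2Q},\qquad 1-\rho\ge\frac{1-3W^2/4}{\kappa}. \tag{8}$$

For the first item, let $S$ be the parent of $R$. By (5), (6), (8), and then (1),

$$NV(R)\ge\frac{n(S)}{MW}\,(2\kappa W^2Q)^{-d}\ge\frac{\xi}{M(4\kappa)^dW^{2d+1}}.$$

For the second item, (8) with $W\le1.1$ gives

$$\frac1{3\kappa Q}\le\rho\le\min\Big\{\frac{2\kappa}Q,\ 1-\frac1{11\kappa}\Big\}.$$

Hence $Q^{-\beta}\le\rho\le Q^{-\alpha}$ for some $\alpha,\beta>0$ depending only on $\kappa$. For the upper bound, use the first term of the minimum when $Q\ge4\kappa^2$ and the second otherwise.

Let $\Pi$ be the product of the sizes $Q$ on the path from $\Omega$ to $R$. Every side of $R$ lies between $\Pi^{-\beta}$ and $\Pi^{-\alpha}$, and is therefore at most $V(R)^{\alpha/(d\beta)}$. Finally, (5), (6), and $n(R)<\xi$ give $V(R)\le1.1\,\xi/(aN)$. $\square$

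**Theorem 1 (Consistency).** *Let $f$ be a bounded density on $\Omega$ that is continuous and positive at $x$, and let $\xi$ satisfy (4). Under every MME rule,*

$$E\big[(\hat f(x)-f(x))^2\big]\to0.$$

*In particular, $E[\hat f(x)]\to f(x)$, $\operatorname{Var}[\hat f(x)]\to0$, and $\hat f(x)\to f(x)$ in probability.*

**Proof.** Write

$$\hat f(x)=\frac{n(R)}{m(R)}\cdot\frac1{V(R)}\int_Rf.$$

By Proposition 1, the event $W\le1.1$ has probability tending to one. On it, (5) and the first item of Proposition 2 bound $m(R)$ below by a constant multiple of $\xi$, which exceeds $1.1k$ for large $N$. Then (6) forces $n(R)>k$, so the first factor lies in $[1/W,W]$. The second factor tends to $f(x)$, by continuity and the second item. Thus $\hat f(x)\to f(x)$ in probability.

On every sample, the first item also gives $\hat f(x)\le\xi/(NV(R))\le CW^{2d+1}$. By Proposition 1, the third moments of $\hat f(x)$ are bounded for large $N$. Convergence in probability therefore implies convergence in mean square. $\square$

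## 4 IMPLICATIONS AND CONCLUSION

The classification result of [1] follows by the usual Scheffé and plug-in arguments [12].

**Corollary 1 (Bayes Risk Consistency).** *Consider finitely many classes with priors $\pi_c$ and bounded, almost everywhere continuous densities $f_c$ on $\Omega$. Estimate each $f_c$ by an MME rule, with its sample size tending to infinity and its threshold satisfying (4). Let $\hat\pi_c\in[0,1]$ tend to $\pi_c$ in probability. Then the expected error of the classifier maximizing $\hat\pi_c\hat f_c(x)$ tends to the Bayes error.*

**Proof.** Both $f_c$ and $\hat f_c$ integrate to one, so

$$E\int|\hat f_c-f_c|=2\int E[(f_c-\hat f_c)_+].$$

The last integrand is at most $f_c$. It vanishes where $f_c=0$ and, by Theorem 1, tends to zero almost everywhere else. Hence the integral tends to zero. The classifier's error exceeds the Bayes error by at most $\sum_c\int|\hat\pi_c\hat f_c-\pi_cf_c|$, whose expectation thus tends to zero. $\square$

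Theorem 1 adds two hypotheses to those of [1], namely (4) and $f(x)>0$. The following examples justify them and play no part in the proof.

**Proposition 3 (Necessity).** *In every dimension, if (4) fails, then the conclusion of Theorem 1 fails for some continuous positive density, some point, and some MME rule. For $d=2$, it can also fail under (4) at a zero of a continuous density, even with exact quantile cuts.*

**Proof.** If (4) fails, one of the first three cases holds along a subsequence.

*Case 1: $\xi\ge cN$ with $0<c<1$.* Take $f(y)=\frac12+y_1$, $x=0$, and any rule. Either $R=\Omega$, or each side of $R$ is the width of a slab holding at least $cN/4$ observations. By the Glivenko–Cantelli theorem for boxes, all sides of $R$ exceed $c/8$ with probability tending to one, and $\hat f(0)\ge f(0)+c/16-o_P(1)$.

*Case 2: $d=1$ and $\xi$ is bounded.* Take $f=1$, $x=\frac12$, and any rule. No observation lies within $2\xi/N$ of $x$ with probability $(1-4\xi/N)^N$, which stays away from zero. On that event, $R$ either holds no observation or has length at least $2\xi/N$. In both cases $\hat f(x)\le\frac12$.

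*Case 3: $d\ge2$ and $\xi\le A\ln\ln N$.* Take $f=1$ and $x=0$. Put $J=\lfloor(\log_2N)/(2d)\rfloor$, $\ell=\lfloor J^{1/3}\rfloor$, $h=(\xi/N)^{1/d}$, and

$$R_r=[0,he^{r\ell}]\times[0,he^{-r\ell}]\times[0,h]^{d-2},\qquad1\le r\le\ell.$$

To reach $R_r$, split the box at the origin $J$ times with $Q=2$, cutting its sides at the fractions $\frac12e^{r\ell/J},\frac12e^{-r\ell/J},\frac12,\dots,\frac12$. Split the resulting box $S$ with $Q=\lfloor(n(S)/\xi)^{1/d}\rfloor$. On each axis, put the first cut at the fraction $2^Jh$ and divide the remaining observations evenly.

Over all $r$, the parents and the slabs with prescribed positions form $O(J\ell)$ nonrandom boxes, each with mean count at least $N^{1/4}$. By Chebyshev's inequality, with probability tending to one, every slab on every route holds a fraction $(1+o(1))/Q$ of its parent's observations. Every $R_r$ is then reachable by MME splits.

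The expected number of observations in more than one $R_r$ is at most $\ell^2e^{-\ell}\xi\to0$. Remove the overlaps. The Poisson approximation $d_{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le Np^2$ [13], applied to the union, shows that the $\ell$ counts are within total variation $\ell^2\xi^2/N\to0$ of independent Poisson variables with means at most $\xi$.

Fix $\varepsilon\in(0,1)$ with $\varepsilon^2A\le\frac14$. By Stirling's formula, each Poisson variable is at most $(1-\varepsilon)\xi$ with probability at least $c_\varepsilon e^{-\varepsilon^2\xi}\ge c_\varepsilon(\ln N)^{-1/4}$, for some $c_\varepsilon>0$. Since $\ell$ has order $(\ln N)^{1/3}$, some $R_r$ has such a count with probability tending to one. A rule that selects this box when possible, and otherwise uses medians, has $\hat f(0)\le1-\varepsilon$ with probability tending to one.

*Case 4: a zero of $f$.* Let $b_0=1$, with $b_{i+1}=b_i/10$ for even $i$ and $b_{i+1}=b_i^{10}$ for odd $i$. Let $A_i=(b_{i+1},2b_{i+1})\times(b_i/2,b_i)$, and let $A_i'$ be its reflection in the diagonal. Over each of these two boxes, let the graph of $f$ be a pyramid of height $\gamma/(i+1)$, where $\gamma$ normalizes $f$. Put $f=0$ elsewhere. Then $f$ is continuous and $f(0)=0$. The mass $p_i$ of $A_i$ is proportional to $b_ib_{i+1}/(i+1)$, so $p_{i+1}\le p_i/100$.

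Take $\xi=\lceil N^{1/3}\rceil$ and cut at the empirical quantiles, with $Q=3$ when $n(S)\ge9\xi$ and $Q=2$ otherwise. For odd $j\to\infty$, put $b=b_{j+1}$ and $N=\lceil b^{-1.8}\rceil$. Then

$$\xi\sim b^{-0.6},\qquad Np_j=b^{-0.7+o(1)},\qquad Np_{j+1}=b^{0.2+o(1)}.$$

With probability $b^{0.2+o(1)}$, exactly one observation lies in the boxes of index greater than $j$. Condition on this event. By Chebyshev's inequality, with probability tending to one, the following holds for all $i\le j$: each of $A_i,A_i'$ contains at least $9\xi$ observations and more than two fifths of those of index at least $i$.

By induction, split number $i+1$ at the origin then has both lower terciles in $(b_{i+1},2b_{i+1})$, and its child at the origin retains exactly the observations of index greater than $i$. After $j+1$ splits, that child holds one observation and has volume at most $4b^2$. Therefore

$$E[\hat f(0)^2]\ge b^{0.2+o(1)}(4Nb^2)^{-2}=b^{-0.2+o(1)}\to\infty.\qquad\square$$

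Case 3 uses the freedom to choose approximately equal cuts after seeing the data. For a particular rule in dimension $d\ge2$, such as exact medians, a more slowly diverging threshold may suffice. That question is not settled here, and rates of convergence are not studied.

In summary, for bounded densities on a box, (4) is exactly the condition under which all MME rules are mean square consistent at all points of continuity and positivity. Under the same condition, they yield Bayes risk consistent classifiers when the class densities are bounded and almost everywhere continuous.

## REFERENCES

[1] T. Chau, "Marginal Maximum Entropy Partitioning Yields Asymptotically Consistent Probability Density Functions," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 23, no. 4, pp. 414-417, 2001.

[2] M.P. Gessaman, "A Consistent Nonparametric Multivariate Density Estimator Based on Statistically Equivalent Blocks," *Annals of Math. Statistics*, vol. 41, pp. 1344-1346, 1970.

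[3] L. Gordon and R.A. Olshen, "Asymptotically Efficient Solutions to the Classification Problem," *Annals of Statistics*, vol. 6, no. 3, pp. 515-533, 1978.

[4] G. Lugosi and A. Nobel, "Consistency of Data-Driven Histogram Methods for Density Estimation and Classification," *Annals of Statistics*, vol. 24, no. 2, pp. 687-706, 1996.

[5] G. Biau and L. Devroye, "Cellular Tree Classifiers," arXiv:1301.4679, 2013.

[6] G. Walther and Q. Zhao, "Beta-Trees: Multivariate Histograms with Confidence Statements," arXiv:2308.00950, 2023.

[7] J. Bettinger, F. Portier, and A. Saumard, "Revisiting Local Regression: Shape Regularity, Uniform Rates, and the Limits of Random Splits," arXiv:2606.28641, 2026.

[8] N. Meinshausen, "Quantile Regression Forests," *J. Machine Learning Research*, vol. 7, pp. 983-999, 2006.

[9] K.S. Alexander, "Rates of Growth and Sample Moduli for Weighted Empirical Processes Indexed by Sets," *Probability Theory and Related Fields*, vol. 75, pp. 379-423, 1987.

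[10] E. Giné, V. Koltchinskii, and J.A. Wellner, "Ratio Limit Theorems for Empirical Processes," *Stochastic Inequalities and Applications*, pp. 249-278, Birkhäuser, 2003.

[11] T. Hagerup and C. Rüb, "A Guided Tour of Chernoff Bounds," *Information Processing Letters*, vol. 33, pp. 305-308, 1990.

[12] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[13] L. Le Cam, "An Approximation Theorem for the Poisson Binomial Distribution," *Pacific J. Math.*, vol. 10, pp. 1181-1197, 1960.
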